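\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\qri}{\operatorname{qri}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\mathrm P}
\newcommand{\infconv}{\mathbin{\square}}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}
\newcommand{\sz}{\mathsf z}
\newcommand{\se}{\mathsf e}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
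\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the modulus of averagedness and normal nonexpansiveness of Douglas--Rachford operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Song and Wang characterized Lipschitz smoothness of a convex function by the condition that its proximal operator has modulus of averagedness below $1/2$, and they asked for the modulus of the Douglas--Rachford operator. We extend their theorem to the Douglas--Rachford operator of any two proper lower semicontinuous convex functions $f,g$ on a Hilbert space. Its modulus is below $1/2$ precisely when the optimal value of the perturbed problem $\min(f+g)$ satisfies a four-point inequality, which for $g=0$ says that $f$ is Lipschitz smooth. We also give an exact formula for the modulus in terms of this optimal value. No constraint qualification is needed. For quadratic forms, the modulus equals that of the proximal operator of $(f+g)\infconv(f^*+g^*)$. For two closed convex sets, it equals $1/2$ unless the sets are translates of one subspace.
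\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification:} Primary 47H09, 47H05; Secondary 49N15, 52A41, 90C25.

\noindent{\bf Keywords:} Douglas--Rachford operator, Lipschitz smoothness, modulus of averagedness, normally nonexpansive operator, optimal value function, proximal operator.

\section{Introduction}

In all that follows,
$$X\neq\{0\}\text{ is a real Hilbert space,}$$
its inner product and norm are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$, and $q:=\frac12\|\cdot\|^2$. Our notation is that of \cite{BC}. In particular, $\Gamma_0(X)$ is the class of proper lower semicontinuous convex functions, $f^*$ is the conjugate of $f$, and $\infconv$ is infimal convolution. We write $\prox_f:=(\Id+\partial f)^{-1}$ and $R_f:=2\prox_f-\Id$, or $P_C$ and $R_C$ when $f$ is the indicator function $\iota_C$. We agree that $\inf\varnothing=+\infty$, $1/(+\infty)=0$ and $1/0=+\infty$.

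\begin{definition}[modulus of averagedness \cite{BBM}]
An operator $T:X\to X$ is $k$-averaged, where $k\in[0,1]$, if $T=(1-k)\Id+kN$ for a nonexpansive $N:X\to X$. For nonexpansive $T$, the infimum of all such $k$ is the modulus of averagedness $k(T)$.
\end{definition}

\begin{definition}[normal and special nonexpansiveness \cite{SW}]
A nonexpansive operator $T$ is normally nonexpansive when $k(T)<1/2$, and specially nonexpansive when $k(T)=1/2$.
\end{definition}

Every proximal operator belongs to one of these two classes, and Song and Wang determined which. Let $\ell(\partial f)$ be the least Lipschitz constant of $\nabla f$ on $X$, with $\ell(\partial f)=+\infty$ if $f$ is not Lipschitz smooth.

\begin{fact}\emph{\cite[Theorems 5.4 and 6.15]{SW}}\label{f:SW}
Let $f\in\Gamma_0(X)$. Then $\prox_f$ is normally nonexpansive $\Leftrightarrow$ $f$ is Lipschitz smooth $\Leftrightarrow$ $f^*$ is strongly convex. Moreover,
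$$k(\prox_f)=\frac12\,\frac1{1+[\ell(\partial f)]^{-1}}.$$
\end{fact}

The proximal operator is the case $g=0$ of the Douglas--Rachford operator \cite{LM}
$$T_{f,g}:=\frac{\Id+R_fR_g}{2},\qquad f,g\in\Gamma_0(X).$$
When is $T_{f,g}$ normally nonexpansive, and what is its modulus? Song and Wang treat two subspaces in \cite[Theorem 4.7]{SW} and ask in \cite[Remark 4.8]{SW} for the modulus of Douglas--Rachford operators in general. Fact~\ref{f:SW} does not apply, because $T_{f,g}$ is generically not a proximal operator, even for quadratic forms \cite{BSW}. It is a resolvent \cite{EB}, but the resolvent criterion \cite[Theorem 4.18]{SW} only restates the question as cocoercivity of $T_{f,g}^{-1}-\Id$.

Three sufficient conditions are known. It is enough that both functions be Lipschitz smooth, or dually that both be strongly convex, by the composition rule of Ogura and Yamada \cite{OY}. It is also enough that one function have both properties \cite{LM,G}. Constants for compositions over such classes of operators are studied in \cite{GM,HRY}. More recently, Luo, Song and Wang \cite{LSW} extended the modulus to conically averaged mappings, gave eigenvalue formulae for matrices, and treated proximal mappings of hypoconvex functions. To our knowledge, no necessary and sufficient condition on the functions $f$ and $g$ has been given.

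Our condition concerns the optimal value function
\begin{equation}\label{e:p}
p(u,v):=\inf_{y\in X}\big\{f(y)+g(y+v)-\scal uy\big\}.
\end{equation}
Put
$$\mathcal U:=\dom f^*+\dom g^*,\qquad \mathcal V:=\dom g-\dom f,\qquad \Omega:=\mathcal U\cap\mathcal V.$$
On $\mathcal U\times\mathcal V$ the function $p$ is finite, by the Fenchel--Young inequality. It is concave in $u$ and convex in $v$. Hence, whenever $u\pm h\in\mathcal U$ and $v\pm h\in\mathcal V$,
$$\delta(u,v;h):=p(u,v+h)+p(u,v-h)-p(u+h,v)-p(u-h,v)\ge0.$$

\begin{definition}[joint Lipschitz smoothness]
Let $f,g\in\Gamma_0(X)$ and set
$$\sigma(f,g):=\inf\left\{\frac{\delta(w,w;h)}{\|h\|^2}\ \Big|\ h\neq0,\ w\pm h\in\Omega\right\}\in[0,+\infty].$$
The pair $(f,g)$ is jointly Lipschitz smooth if $\sigma(f,g)>0$.
\end{definition}

The name comes from the identity $\sigma(f,0)=[\ell(\partial f)]^{-1}$; see Example~\ref{x:g0}.

\emph{Our aim is to extend Fact~\ref{f:SW} from proximal operators to all Douglas--Rachford operators of convex functions. The main result, Theorem~\ref{t:main}, states that $T_{f,g}$ is normally nonexpansive if and only if $(f,g)$ is jointly Lipschitz smooth, and that
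$$\frac12\,\frac1{1+3\sigma(f,g)}\le k(T_{f,g})\le\frac12\,\frac1{1+\sigma(f,g)}.$$
The upper bound is an equality when $g=0$, which is Fact~\ref{f:SW}, and also when $\prox_f$ is affine. Theorem~\ref{t:exact} gives the exact modulus of every pair in terms of $p$. This answers the question of Song and Wang for subdifferentials.}

We do not treat maximally monotone operators other than subdifferentials. The perturbed problems \eqref{e:p} with $u=v$ were linked to the Douglas--Rachford operator by Bauschke, Hare and Moursi \cite{BHM}. The idea of describing a monotone operator by a skew-symmetric saddle function, used in Section~\ref{s:estimates}, is due to Krauss \cite{K}.

The paper proceeds as follows. Section~\ref{s:value} proves two estimates for $p$, and Section~\ref{s:main} deduces the exact formula and the characterization. Section~\ref{s:tilt} computes the largest modulus under linear perturbations of $f$. Section~\ref{s:compute} makes the modulus explicit for quadratic forms, twice differentiable functions and subspace constraints. Section~\ref{s:sets} extends the theorem of Song and Wang on two subspaces to closed convex sets.

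\section{Optimal value function}\label{s:value}

From now on $f,g\in\Gamma_0(X)$ and $T:=T_{f,g}$.

\subsection{Auxiliary results}

We first list the known results that we need.

\begin{fact}\emph{\cite[Proposition 2.1, Lemma 4.3, Proposition 6.5]{SW}}\label{f:k}
Let $N:X\to X$ be nonexpansive, $v\in X$ and $\lambda\in[0,1]$. Then the following hold:
\begin{enumerate}
\item\label{i:shift} $k(N+v)=k(N(\cdot+v))=k(N)$.
\item\label{i:mult} $k((1-\lambda)\Id+\lambda N)=\lambda k(N)$.
\item\label{i:coco} $1/(2k(N))$ is the supremum of all $\mu>0$ for which $\Id-N$ is $\mu$-cocoercive.
\end{enumerate}
\end{fact}

Define
$$m(f,g):=\inf\left\{\frac{\scal{Tx_1-Tx_0}{w_1-w_0}}{\|w_1-w_0\|^2}\ \Big|\ x_i\in X,\ w_i=x_i-Tx_i,\ w_0\neq w_1\right\}.$$
As $T$ is firmly nonexpansive, $m(f,g)\in[0,+\infty]$. Since $x_i=Tx_i+w_i$, Fact~\ref{f:k}\ref{i:coco} reads
\begin{equation}\label{e:km}
k(T_{f,g})=\frac12\,\frac1{1+m(f,g)}.
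\end{equation}

\begin{fact}\emph{\cite[Proposition 15.1]{BC}}\label{f:sum}
Let $\varphi,\psi\in\Gamma_0(X)$ with $\dom\varphi\cap\dom\psi\neq\varnothing$. Then $(\varphi+\psi)^*$ is the lower semicontinuous hull of $\varphi^*\infconv\psi^*$.
\end{fact}

\begin{fact}[Fitzpatrick; Carlier]\emph{\cite{F,C}}\label{f:gap}
Let $\varphi\in\Gamma_0(X)$, $y,y^*\in X$ and $(\bar y,\bar y^*)\in\gra\partial\varphi$. Then
$$\varphi(y)+\varphi^*(y^*)-\scal y{y^*}\ge-\scal{y-\bar y}{y^*-\bar y^*}.$$
In particular, $\varphi(y)+\varphi^*(y^*)-\scal y{y^*}\ge\|y-\prox_\varphi(y+y^*)\|^2$.
\end{fact}

\begin{example}\label{x:g0}
We have $T_{f,0}=\prox_f$ and $\sigma(f,0)=[\ell(\partial f)]^{-1}$.
\end{example}
\begin{proof}
Here $R_g=\Id$, $\Omega=\dom f^*$ and $p(u,v)=-f^*(u)$. Thus, for $\mu>0$, the inequality $\sigma(f,0)\ge\mu$ says that the lower semicontinuous function $f^*-\mu q$ is midpoint convex, that is, convex. By \cite[Theorem 18.15]{BC}, this holds if and only if $f$ is $(1/\mu)$-smooth.
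\end{proof}

For a quadruple $\xi=(a,a^*,b,b^*)\in X^4$, introduce the linear maps
$$\su(\xi):=a^*+b^*,\qquad \sv(\xi):=b-a,\qquad \sz(\xi):=a+b^*,\qquad \se(\xi):=\su(\xi)-\sv(\xi),$$
the convex function $F(\xi):=f(a)+f^*(a^*)+g(b)+g^*(b^*)$, and
\begin{equation}\label{e:Q}
Q(\xi):=\scal a{a^*}+\scal b{b^*}=\scal a{\su(\xi)}+\scal{\sv(\xi)}{b^*}=\scal{\sv(\xi)}{\sz(\xi)}+\scal a{\se(\xi)}.
\end{equation}
The function $G:=F-Q$ is a sum of two Fenchel--Young gaps, so $G\ge0$. One Douglas--Rachford step from $x\in X$ produces the quadruple
$$\pi(x):=(\prox_fR_gx,\ R_gx-\prox_fR_gx,\ \prox_gx,\ x-\prox_gx)\in\gra\partial f\times\gra\partial g;$$
cf.\ \cite{EB}. Direct substitution gives
\begin{equation}\label{e:pi}
\su(\pi(x))=\sv(\pi(x))=x-Tx,\qquad \sz(\pi(x))=Tx.
\end{equation}
In particular $x-Tx\in\Omega$. By Fact~\ref{f:gap},
\begin{equation}\label{e:fitz}
(\forall\xi\in X^4)(\forall x\in X)\quad Q(\pi(x)-\xi)\ge-G(\xi).
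\end{equation}

The next lemma moves approximate quadruples into the range of $\pi$. It will allow us to work without solutions and without strong duality.

\begin{lemma}\label{l:correct}
Let $\varepsilon\in(0,1)$, and let $(\xi^n)$ be a sequence in $X^4$ such that $(G(\xi^n))$ is bounded and $\se(\xi^n)\to0$. Then there are $x^n\in X$ such that the sequence $\eta^n:=\pi(x^n)-\xi^n$ is bounded and $\sv(\eta^n)=-\varepsilon\sz(\eta^n)$.
\end{lemma}
\begin{proof}
Drop the index $n$ and write $\xi=(a,a^*,b,b^*)$, $e=\se(\xi)$ and $\kappa=\sqrt{G(\xi)}$. The Banach fixed point theorem gives $x\in X$ with
$$x=(1-\varepsilon)Tx+\sv(\xi)+\varepsilon\sz(\xi).$$
Let $\eta=\pi(x)-\xi=(\alpha,\alpha^*,\beta,\beta^*)$ and $\zeta=\sz(\eta)$. By \eqref{e:pi}, $\sv(\eta)=-\varepsilon\zeta$ and $\se(\eta)=-e$.

Put $y=b+b^*=\sv(\xi)+\sz(\xi)$. Then $x-y=(1-\varepsilon)\zeta$ and $a+a^*=2b-y+e$. Fact~\ref{f:gap} yields $\|b-\prox_gy\|\le\kappa$ and $\|a-\prox_f(a+a^*)\|\le\kappa$. Therefore
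$$\|\alpha\|=\|\prox_fR_gx-a\|\le\|R_gx-R_gy\|+\|R_gy-(a+a^*)\|+\kappa\le\|\zeta\|+3\kappa+\|e\|.$$
By \eqref{e:fitz} and \eqref{e:Q}, $\kappa^2\ge-Q(\eta)=\varepsilon\|\zeta\|^2+\scal\alpha e$. Hence
$$\varepsilon\|\zeta\|^2\le\kappa^2+\|e\|\big(\|\zeta\|+3\kappa+\|e\|\big).$$
Thus $\zeta$, and then $\alpha$, are bounded independently of $n$. So are $\beta=\alpha-\varepsilon\zeta$, $\beta^*=\zeta-\alpha$ and $\alpha^*=-\varepsilon\zeta-e-\beta^*$.
\end{proof}

\subsection{Upper and lower estimates}\label{s:estimates}

On $\Omega\times\Omega$ let
$$S(w,w'):=p(w,w')-p(w',w).$$
This function is concave in $w$, and $S(w,w')=-S(w',w)$. Given $w_0,w_1\in\Omega$, write $w_t:=(1-t)w_0+tw_1$, and for $\lambda\in[0,1]$ put
\begin{align*}
\Delta_\lambda(w_0,w_1)&:=S(w_\lambda,w_0)+S(w_{1-\lambda},w_1)\\
&\phantom{:}=p(w_\lambda,w_0)+p(w_{1-\lambda},w_1)-p(w_0,w_\lambda)-p(w_1,w_{1-\lambda}).
\end{align*}
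Note that $\Delta_{1/2}(w-h,w+h)=\delta(w,w;h)$.

\begin{lemma}\label{l:upper}
Let $x_0,x_1\in X$, $w_i=x_i-Tx_i$ and $\lambda\in[0,1]$. Then
$$\Delta_\lambda(w_0,w_1)\le\lambda\scal{Tx_1-Tx_0}{w_1-w_0}.$$
\end{lemma}
\begin{proof}
Let $x\in X$, $\pi(x)=(a,a^*,b,b^*)$ and $w=x-Tx=b-a=a^*+b^*$. Let $w'\in\Omega$. The subgradient inequalities for $f$ at $a$ and for $g$ at $b$ give
$$p(w,w')\ge f(a)+g(b)-\scal wa+\scal{b^*}{w'-w}.$$
Choosing $y=a$ in \eqref{e:p} gives $p(w',w)\le f(a)+g(b)-\scal{w'}a$. Subtracting, and using $a+b^*=Tx$, we get
$$S(w',w)\le\scal{Tx}{w-w'}.$$
Apply this to $(x,w')=(x_0,w_\lambda)$ and to $(x,w')=(x_1,w_{1-\lambda})$, and add.
\end{proof}

The opposite estimate is the key step. It holds on all of $\Omega$, although $m(f,g)$ involves only the range of $\Id-T$.

\begin{lemma}\label{l:lower}
Let $c\in\RR$ satisfy $0\le c\le m(f,g)$, let $w_0,w_1\in\Omega$, and let $\lambda\in(0,1/2)$. Then
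$$\Delta_\lambda(w_0,w_1)\ge c\lambda(1-2\lambda)\|w_1-w_0\|^2.$$
\end{lemma}
\begin{proof}
Put $s=1-2\lambda$, $d=w_1-w_0$, $w_0'=w_\lambda$ and $w_1'=w_{1-\lambda}$. For $i=0,1$ fix $a_i\in\dom f$ with $a_i+w_i\in\dom g$, and let
$$E:=\sum_{i=0}^1\Big(f(a_i)+g(a_i+w_i)-\scal{w_i'}{a_i}-p(w_i,w_i')\Big).$$
The infimum of $E$ over $a_0,a_1$ is $\Delta_\lambda(w_0,w_1)$. So it suffices to prove $E\ge c\lambda s\|d\|^2$, which we do in three steps.

Step 1: we express $E$ through $G$ and $Q$. We have $-p(\cdot,w_i')=(f+g(\cdot+w_i'))^*$ and $w_i'\in\mathcal V$. By Fact~\ref{f:sum} there are $a^*_{i,n}\in\dom f^*$ and $b^*_{i,n}\in\dom g^*$ with
$$a^*_{i,n}+b^*_{i,n}\to w_i,\qquad f^*(a^*_{i,n})+g^*(b^*_{i,n})-\scal{w_i'}{b^*_{i,n}}\to-p(w_i,w_i').$$
Set $\xi_i^n=(a_i,a^*_{i,n},a_i+w_i,b^*_{i,n})$, $\theta^n=\xi_1^n-\xi_0^n$ and $\xi_t^n=\xi_0^n+t\theta^n$. For every $t\in[0,1]$ we have $\sv(\xi_t^n)=w_t$ and $\su(\xi_t^n)\to w_t$, so $\se(\xi_t^n)\to0$. The second expression for $Q$ in \eqref{e:Q} gives
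\begin{align*}
E_n&:=G(\xi_0^n)+G(\xi_1^n)+\lambda Q(\theta^n)\\
&\phantom{:}=F(\xi_0^n)+F(\xi_1^n)-\scal{a_0}{\su(\xi^n_\lambda)}-\scal{a_1}{\su(\xi^n_{1-\lambda})}-\scal{w_\lambda}{b^*_{0,n}}-\scal{w_{1-\lambda}}{b^*_{1,n}}.
\end{align*}
Since $a_0$ and $a_1$ are fixed, $E_n\to E$.

Step 2: we correct two interior points of the segment. Since $F$ is convex, $Q$ is quadratic and $G\ge0$, for $t\in\{\lambda,1-\lambda\}$ we have
$$0\le G(\xi_t^n)\le(1-t)G(\xi_0^n)+tG(\xi_1^n)+t(1-t)Q(\theta^n)\le(1-\lambda)E_n.$$
Fix $\varepsilon\in(0,1)$. Lemma~\ref{l:correct} provides points $x_0^n,x_1^n$ and bounded sequences $(\eta_0^n)$, $(\eta_1^n)$ with
$$\pi(x_0^n)=\xi^n_\lambda+\eta_0^n,\qquad \pi(x_1^n)=\xi^n_{1-\lambda}+\eta_1^n,\qquad \sv(\eta_i^n)=-\varepsilon\sz(\eta_i^n).$$
Let $\eta^n=\eta_1^n-\eta_0^n$. As $\se(\eta_i^n)\to0$, boundedness and the last expression in \eqref{e:Q} give
\begin{equation}\label{e:Qeta}
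Q(\eta_i^n)=-\varepsilon^{-1}\|\sv(\eta_i^n)\|^2+o(1),\qquad Q(\eta^n)=-\varepsilon^{-1}\|\sv(\eta^n)\|^2+o(1).
\end{equation}

Step 3: we combine three inequalities. Omit the superscript $n$. We have
$$\pi(x_0)-\xi_0=\lambda\theta+\eta_0,\qquad \xi_1-\pi(x_1)=\lambda\theta-\eta_1,\qquad \pi(x_1)-\pi(x_0)=s\theta+\eta.$$
Apply \eqref{e:fitz} to the first two differences. To the third apply \eqref{e:Q}, \eqref{e:pi} and $c\le m(f,g)$. This gives
$$Q(\lambda\theta+\eta_0)\ge-G(\xi_0),\qquad Q(\lambda\theta-\eta_1)\ge-G(\xi_1),\qquad Q(s\theta+\eta)\ge c\|sd+\sv(\eta)\|^2.$$
Add these inequalities with weights $1$, $1$ and $\lambda/s$. The mixed terms between $\theta$ and $\eta_0,\eta_1$ cancel, and the coefficient of $Q(\theta)$ is $2\lambda^2+\lambda s=\lambda$. Hence
$$E_n\ge\frac\lambda s\Big(c\|sd+\sv(\eta)\|^2-Q(\eta)\Big)-Q(\eta_0)-Q(\eta_1).$$
By \eqref{e:Qeta},
$$E_n\ge\frac\lambda s\min_{y\in X}\Big(c\|sd+y\|^2+\varepsilon^{-1}\|y\|^2\Big)+o(1)=\frac{c}{1+c\varepsilon}\,\lambda s\|d\|^2+o(1).$$
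Let $n\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

\section{Douglas--Rachford operator}\label{s:main}

The two estimates match as $\lambda\downarrow0$, so they determine the modulus.

\begin{theorem}[modulus of averagedness via optimal values]\label{t:exact}
Let $f,g\in\Gamma_0(X)$. Then $k(T_{f,g})=\frac12(1+m(f,g))^{-1}$ and
$$m(f,g)=\inf\frac{p(w_\lambda,w_0)+p(w_{1-\lambda},w_1)-p(w_0,w_\lambda)-p(w_1,w_{1-\lambda})}{\lambda(1-2\lambda)\|w_1-w_0\|^2},$$
where the infimum is over all $\lambda\in(0,1/2)$ and all distinct $w_0,w_1\in\Omega$.
\end{theorem}
\begin{proof}
The first identity is \eqref{e:km}. Call the infimum $m'$. Lemma~\ref{l:lower} gives $m'\ge m(f,g)$. If the points $w_i=x_i-Tx_i$ are distinct, Lemma~\ref{l:upper} gives
$$m'(1-2\lambda)\|w_1-w_0\|^2\le\scal{Tx_1-Tx_0}{w_1-w_0}.$$
Letting $\lambda\downarrow0$ yields $m'\le m(f,g)$.
\end{proof}

We now come to the main result.

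\begin{theorem}[characterization of normal Douglas--Rachford operator]\label{t:main}
Let $f,g\in\Gamma_0(X)$. Then the following are equivalent:
\begin{enumerate}
\item\label{i:m1} $T_{f,g}$ is normally nonexpansive.
\item\label{i:m2} The Peaceman--Rachford operator $R_fR_g$ is $\alpha$-averaged for some $\alpha<1$.
\item\label{i:m3} $(f,g)$ is jointly Lipschitz smooth; that is, there exists $L>0$ such that, whenever $w\pm h\in\Omega$,
$$p(w,w+h)+p(w,w-h)\ge p(w+h,w)+p(w-h,w)+\frac1L\|h\|^2.$$
\end{enumerate}
Moreover,
\begin{equation}\label{e:bounds}
\frac12\,\frac1{1+3\sigma(f,g)}\le k(T_{f,g})\le\frac12\,\frac1{1+\sigma(f,g)}.
\end{equation}
\end{theorem}
\begin{proof}
``\ref{i:m1}$\Leftrightarrow$\ref{i:m2}'': By Fact~\ref{f:k}\ref{i:mult}, $k(R_fR_g)=2k(T)$.

``\ref{i:m1}$\Leftrightarrow$\ref{i:m3}'': This follows from \eqref{e:bounds}, which by \eqref{e:km} amounts to
\begin{equation}\label{e:sm}
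\sigma(f,g)\le m(f,g)\le3\sigma(f,g).
\end{equation}

For the first inequality, let $w_i=x_i-Tx_i$ be distinct, $d=w_1-w_0$ and $n\ge2$. Since $S$ is skew-symmetric, the following sum telescopes:
$$\sum_{j=1}^{n-1}\delta(w_{j/n},w_{j/n};d/n)=\sum_{j=1}^{n-1}\Big(S(w_{j/n},w_{(j-1)/n})+S(w_{j/n},w_{(j+1)/n})\Big)=\Delta_{1/n}(w_0,w_1).$$
By Lemma~\ref{l:upper},
$$\frac{n-1}{n^2}\,\sigma(f,g)\|d\|^2\le\frac1n\scal{Tx_1-Tx_0}{d}.$$
Multiply by $n$ and let $n\to\infty$.

For the second inequality, let $w\pm h\in\Omega$, and let $c\in\RR$ satisfy $0\le c\le m(f,g)$. The function $\lambda\mapsto\Delta_\lambda:=\Delta_\lambda(w-h,w+h)$ is concave on $[0,1]$, and $\Delta_1=0$ by skew-symmetry. Lemma~\ref{l:lower} gives $\Delta_{1/4}\ge c\|h\|^2/2$. Hence
$$\delta(w,w;h)=\Delta_{1/2}\ge\tfrac23\Delta_{1/4}+\tfrac13\Delta_1\ge\tfrac c3\|h\|^2.$$
This proves \eqref{e:sm}.
\end{proof}

The pair in the next example satisfies none of the three sufficient conditions recalled in the Introduction.

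\begin{example}\label{x:line}
Let $X=\RR$, $f(y)=\frac12(\min\{y,0\})^2$ and $g=q+\iota_{(-\infty,0]}$. Then the following hold:
\begin{enumerate}
\item\label{i:x1} $k(T_{f,g})=1/4$ and $m(f,g)=1$, whereas $k(T_{g,f})=1/2$.
\item\label{i:x2} $\sigma(f,g)\le3/4$.
\end{enumerate}
\end{example}
\begin{proof}
\ref{i:x1}: We have $R_fx=\max\{x,0\}=-R_gx$. Thus $R_fR_g=0$ and $T_{f,g}=\Id/2$, while $R_gR_f=R_g$ has slope $-1$ on $(0,+\infty)$.

\ref{i:x2}: We compute $p(0,1)=1/2$, $p(0,-1)=p(1,0)=0$ and $p(-1,0)=-1/4$. So $\delta(0,0;1)=3/4$.
\end{proof}

\begin{remark}
(1) By Example~\ref{x:line}, the constant $3$ in \eqref{e:bounds} cannot be replaced by any number below $4/3$. We do not know its best value.

(2) In \cite[Theorem 5.4]{SW}, normal nonexpansiveness of $T=\prox_f$ is also shown to be equivalent to $T$ being a bi-Lipschitz homeomorphism, and to $\Id-T$ being a Banach contraction. These two equivalences do not extend to $T_{f,g}$. For two lines in $\RR^2$ meeting at the origin at angle $\pi/4$, both $T$ and $\Id-T$ are rotations multiplied by $1/\sqrt2$, and yet $k(T)=1/2$.
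\end{remark}

\section{Linear perturbations}\label{s:tilt}

For $r\in X$ let $f_r:=f-\scal r\cdot$. Then $T_{f_r,g}$ is the Douglas--Rachford operator for the inclusion $r\in\partial f(x)+\partial g(x)$. In this section we show that the factor $3$ disappears when all right-hand sides $r$ are considered together. Define
$$\bar k(f,g):=\sup_{r\in X}k(T_{f_r,g}),\qquad
\bar\sigma(f,g):=\inf\left\{\frac{\delta(u,v;h)}{\|h\|^2}\ \Big|\ h\neq0,\ u\pm h\in\mathcal U,\ v\pm h\in\mathcal V\right\}.$$

\begin{theorem}[uniform modulus of averagedness]\label{t:uniform}
Let $f,g\in\Gamma_0(X)$. Then
$$\bar k(f,g)=\frac12\,\frac1{1+\bar\sigma(f,g)}.$$
\end{theorem}
\begin{proof}
By \eqref{e:km} we must show that $\bar\sigma(f,g)=\inf_rm(f_r,g)$. The optimal value function of $(f_r,g)$ is $p(\cdot+r,\cdot)$, and its two sets are $\mathcal U-r$ and $\mathcal V$. Hence, by \eqref{e:sm},
$$\bar\sigma(f,g)=\inf_r\sigma(f_r,g)\le\inf_rm(f_r,g).$$

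Conversely, let $c\in\RR$ satisfy $0\le c\le\inf_rm(f_r,g)$, and let $u\pm h\in\mathcal U$ and $v\pm h\in\mathcal V$. For $\rho\in[0,1]$ put
$$\chi(\rho):=p\big(u+(\rho-1)h,\,v-\rho h\big)-p\big(u+\rho h,\,v+(1-\rho)h\big),$$
so that $\delta(u,v;h)=\chi(1)-\chi(0)$. Let $\tau=1/n$ with $n\ge2$, and let $\rho\in[0,1-\tau]$. Choose
$$w_0=v-(\rho+\tau)h,\quad w_1=v+(1-\rho)h,\quad r=u+(\rho-1)h-w_0,\quad \lambda=\frac\tau{1+\tau}.$$
Then $w_0,w_1\in(\mathcal U-r)\cap\mathcal V$, $w_\lambda=w_0+\tau h$ and $w_{1-\lambda}=w_1-\tau h$. For the pair $(f_r,g)$, the quantity $\Delta_\lambda(w_0,w_1)$ equals $\chi(\rho+\tau)-\chi(\rho)$. So Lemma~\ref{l:lower} gives
$$\chi(\rho+\tau)-\chi(\rho)\ge c\tau(1-\tau)\|h\|^2.$$
Summing over $\rho=0,\tau,\dots,1-\tau$ yields $\delta(u,v;h)\ge c(1-1/n)\|h\|^2$. Let $n\to\infty$.
\end{proof}

\begin{corollary}\label{c:equal}
Suppose that $g=0$ or that $\prox_f$ is affine. Then
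$$k(T_{f,g})=\frac12\,\frac1{1+\sigma(f,g)}.$$
\end{corollary}
\begin{proof}
We have $\prox_{f_r}=\prox_f(\cdot+r)$. In the first case $T_{f_r,g}=T(\cdot+r)$, and in the second $T_{f_r,g}-T$ is constant. By Fact~\ref{f:k}\ref{i:shift}, $k(T)=\bar k(f,g)$. Theorem~\ref{t:uniform} and \eqref{e:sm} now give $m(f,g)=\bar\sigma(f,g)\le\sigma(f,g)\le m(f,g)$.
\end{proof}

Together with Example~\ref{x:g0}, this recovers Fact~\ref{f:SW}. The next consequence concerns the order of the functions and the step size.

\begin{corollary}\label{c:order}
Let $f,g\in\Gamma_0(X)$ and $\gamma>0$. Then the following hold:
\begin{enumerate}
\item\label{i:order} $\bar k(f,g)=\bar k(g,f)$.
\item\label{i:step} $\bar\sigma(\gamma f,\gamma g)\ge\min\{\gamma,\gamma^{-1}\}\,\bar\sigma(f,g)$, and this factor is best possible.
\item\label{i:all} $\bar k(\gamma f,\gamma g)<1/2$ if and only if $\bar k(f,g)<1/2$.
\end{enumerate}
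\end{corollary}
\begin{proof}
\ref{i:order}: The optimal value function of $(g,f)$ is $p(u,-v)+\scal uv$, with sets $\mathcal U$ and $-\mathcal V$. Its four-point difference is $\delta(u,-v;h)$. Apply Theorem~\ref{t:uniform}.

\ref{i:step}: The optimal value function of $(\gamma f,\gamma g)$ is $\gamma p(u/\gamma,v)$, with sets $\gamma\mathcal U$ and $\mathcal V$. Denote its four-point difference by $\delta_\gamma$. Let $u\pm h\in\gamma\mathcal U$ and $v\pm h\in\mathcal V$. Let $c\in\RR$ satisfy $0\le c\le\bar\sigma(f,g)$, and put $c'=\min\{\gamma,\gamma^{-1}\}c$. The function
$$\varphi(s,t):=p(u/\gamma+sh,v+th),\qquad |s|<1/\gamma,\quad |t|<1,$$
is finite and concave-convex, hence continuous \cite[Theorem 35.1]{R}. It satisfies
$$\varphi(s,t+\tau)+\varphi(s,t-\tau)-\varphi(s+\tau,t)-\varphi(s-\tau,t)\ge c\tau^2\|h\|^2$$
whenever the four points lie in the rectangle. These properties pass to a mollification $\tilde\varphi$ on a smaller rectangle. There $\tilde\varphi_{tt}\ge0\ge\tilde\varphi_{ss}$ and $\tilde\varphi_{tt}-\tilde\varphi_{ss}\ge c\|h\|^2$. So $\psi(s,t):=\gamma\tilde\varphi(s/\gamma,t)$ satisfies $\psi_{tt}-\psi_{ss}\ge c'\|h\|^2$. For $\rho\in(0,1)$ and a sufficiently fine mollifier, d'Alembert's formula gives
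$$\psi(0,\rho)+\psi(0,-\rho)-\psi(\rho,0)-\psi(-\rho,0)=\frac12\iint_{|s|+|t|\le\rho}(\psi_{tt}-\psi_{ss})\,ds\,dt\ge c'\rho^2\|h\|^2.$$
In the limit, $\delta_\gamma(u,v;\rho h)\ge c'\rho^2\|h\|^2$. The left side is even and convex in $\rho\in[-1,1]$, so it is at most $\delta_\gamma(u,v;h)$. Let $\rho\uparrow1$. Sharpness follows from $\bar\sigma(\gamma q,0)=\gamma^{-1}$ and $\bar\sigma(\gamma q,\iota_{\{0\}})=\gamma$.

\ref{i:all}: Apply \ref{i:step} with $\gamma$ and with $\gamma^{-1}$, and use Theorem~\ref{t:uniform}.
\end{proof}

\begin{remark}
The symmetry in Corollary~\ref{c:order}\ref{i:order} fails for $k(T_{f,g})$, by Example~\ref{x:line}. It also fails for general maximally monotone operators. On $\RR^2$, take the linear relations $A,B$ whose reflected resolvents are $R_A(s,t)=(t,0)$ and $R_B(s,t)=(s,0)$. Then $R_AR_B=0$, while $R_BR_A$ maps $(0,1)$ to $(1,0)$. For every right-hand side, the two Douglas--Rachford operators therefore have moduli $1/4$ and $1/2$.
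\end{remark}

\section{Explicit formulae for the modulus of averagedness}\label{s:compute}

\subsection{Quadratic forms}

We call $\varphi\in\Gamma_0(X)$ a quadratic form if
$$(\forall x\in X)(\forall y\in X)\quad\varphi(x+y)+\varphi(x-y)=2\varphi(x)+2\varphi(y).$$
This includes indicator functions of closed subspaces and the forms of unbounded positive self-adjoint operators. As is standard, $\dom\varphi$ is then a linear subspace, $\sqrt\varphi$ is a seminorm on it, and $\prox_\varphi$ is linear. Sums and conjugates of quadratic forms are quadratic forms.

Although $T_{f,g}$ need not be a proximal operator in this case, it has the modulus of an explicit one.

\begin{theorem}[modulus of averagedness for quadratic forms]\label{t:quad}
Let $f,g\in\Gamma_0(X)$ be quadratic forms and set
$$\Psi:=(f+g)\infconv(f^*+g^*).$$
Then $\Psi\in\Gamma_0(X)$ and $k(T_{f,g})=k(\prox_\Psi)$. Moreover, the following are equivalent:
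\begin{enumerate}
\item\label{i:q1} $T_{f,g}$ is normally nonexpansive.
\item\label{i:q2} $\Psi$ is Lipschitz smooth.
\item\label{i:q3} $(\dom f\cap\dom g)+(\dom f^*\cap\dom g^*)=X$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\Psi$ is convex, and $\Psi\ge0=\Psi(0)$. Since $f$ is even, the Fenchel--Young inequality gives
$$\|y\|^2+\|y^*\|^2\le\|y+y^*\|^2+2f(y)+2f^*(y^*).$$
So along a convergent sequence in a sublevel set of $\Psi$, nearly optimal decompositions $y+y^*$ are bounded. Passing to weak cluster points shows that $\Psi$ is lower semicontinuous. The function $\Psi^*=(f+g)^*+(f^*+g^*)^*$ is a quadratic form, hence so is $\Psi$, and
$$\sigma(\Psi,0)=\inf_{h\neq0}2\Psi^*(h)/\|h\|^2.$$
By Corollary~\ref{c:equal}, the two moduli agree once we show that $\sigma(f,g)=\sigma(\Psi,0)$.

The set $\Omega$ is a linear subspace. Let $w,h\in\Omega$. In a sum of two values of $p$, write the two minimization variables as $y\pm y'$ and use the parallelogram law. This gives
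\begin{align*}
p(w,w+h)+p(w,w-h)&=2p(w,w)+2p(0,h),\\
p(w+h,w)+p(w-h,w)&=2p(w,w)+2p(h,0).
\end{align*}
Therefore
\begin{equation}\label{e:dq}
\delta(w,w;h)=2(f\infconv g)(h)+2(f+g)^*(h)\ge2\Psi^*(h),
\end{equation}
and $\sigma(f,g)\ge\sigma(\Psi,0)$.

Conversely, let $c\in\RR$ satisfy $0\le c\le\sigma(f,g)$. If $\xi\in\dom F$ and $\se(\xi)=0$, then $h=\su(\xi)=\sv(\xi)$ lies in $\Omega$, and the equality in \eqref{e:dq} gives
\begin{equation}\label{e:cF}
c\|\sv(\xi)\|^2\le\delta(0,0;h)\le2F(\xi).
\end{equation}
For arbitrary $\xi\in\dom F$, let $e=\se(\xi)$ and $\eta=(\prox_fe,e-\prox_fe,0,0)$. Then $\se(\eta)=e$, $\|\sv(\eta)\|\le\|e\|$ and $2F(\eta)=2\scal{\prox_fe}{e-\prox_fe}\le\|e\|^2$. Applying \eqref{e:cF} to $\xi-\eta$, and using that $\sqrt F$ is a seminorm, we obtain
$$\sqrt c\,\big(\|\sv(\xi)\|-\|\se(\xi)\|\big)\le\sqrt{2F(\xi)}+\|\se(\xi)\|.$$
Now let $h\in\dom\Psi^*$. By Fact~\ref{f:sum}, applied to $(f,g)$ and to $(f^*,g^*)$, and by evenness of $f$, there are $\xi^n$ with $\su(\xi^n)\to h$, $\sv(\xi^n)\to h$ and $F(\xi^n)\to\Psi^*(h)$. In the limit $c\|h\|^2\le2\Psi^*(h)$. Hence $\sigma(\Psi,0)\ge\sigma(f,g)$.

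``\ref{i:q1}$\Leftrightarrow$\ref{i:q2}'': Apply Fact~\ref{f:SW} to $\Psi$.

``\ref{i:q2}$\Leftrightarrow$\ref{i:q3}'': The set in \ref{i:q3} is $\dom\Psi$. An everywhere finite quadratic form in $\Gamma_0(X)$ is continuous, so its gradient is a bounded linear operator.
\end{proof}

\begin{corollary}[modulus of averagedness via Hessians]
Let $f,g:X\to\RR$ be convex and twice continuously Fr\'echet differentiable, with invertible Hessians. Put $A_x=\nabla^2f(\prox_fR_gx)$ and $B_x=\nabla^2g(\prox_gx)$. Then $k(T_{f,g})=\frac12(1+\mu)^{-1}$, where
$$\mu=\inf_{x\in X}\ \min\operatorname{spec}\Big((A_x+B_x)^{-1}+(A_x^{-1}+B_x^{-1})^{-1}\Big).$$
\end{corollary}
\begin{proof}
By the inverse function theorem, $T$ is continuously differentiable, and $T'(x)$ is the Douglas--Rachford operator of the forms $\frac12\scal\cdot{A_x\cdot}$ and $\frac12\scal\cdot{B_x\cdot}$. For $k>0$, the operator $T$ is $k$-averaged exactly when $T-(1-k)\Id$ is $k$-Lipschitz, that is, when $\|T'(x)-(1-k)\Id\|\le k$ for all $x$. Hence $k(T)=\sup_xk(T'(x))$. Now apply Theorem~\ref{t:quad} to these two forms, for which $\nabla\Psi^*$ is the displayed operator.
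\end{proof}

\subsection{Subspace constraint}

Let $V$ be a closed subspace of $X$, with distance function $d_V$. Here joint Lipschitz smoothness of $(\iota_V,g)$ means that $g$ is Lipschitz smooth along $V$ and strongly convex across $V$. The case $V=X$ is again Fact~\ref{f:SW}.

\begin{fact}[Correa--Jofr\'e--Thibault]\emph{\cite{CJT}}\label{f:CJT}
A proper lower semicontinuous function on $X$ whose Clarke subdifferential is monotone is convex.
\end{fact}

\begin{theorem}\label{t:sub}
Let $g\in\Gamma_0(X)$ and $\mu>0$. Then $k(T_{\iota_V,g})\le\frac12(1+\mu)^{-1}$ if and only if both of the following hold:
\begin{enumerate}
\item\label{i:s1} $g(y+h)+g(y-h)\le2g(y)+\mu^{-1}\|h\|^2$ for all $y\in X$ and $h\in V$.
\item\label{i:s2} $g-\frac\mu2d_V^2$ is convex.
\end{enumerate}
\end{theorem}
\begin{proof}
``$\Leftarrow$'': We have $p(u,v)=\inf_{y\in V}\{g(y+v)-\scal uy\}$. Let $w\pm h\in\Omega$. Since $d_V(y+v)=d_V(v)$ for $y\in V$, condition \ref{i:s2} shows that $p(w,\cdot)-\frac\mu2d_V^2$ is convex. Hence
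$$p(w,w+h)+p(w,w-h)\ge2p(w,w)+\mu\|P_{V^\perp}h\|^2.$$
Test $p(w\pm h,w)$ at $y\pm\mu P_Vh$, use \ref{i:s1}, and take the infimum over $y\in V$. This gives
$$p(w+h,w)+p(w-h,w)\le2p(w,w)-\mu\|P_Vh\|^2.$$
So $\sigma(\iota_V,g)\ge\mu$, and \eqref{e:bounds} applies.

``$\Rightarrow$'': If $(b,b^*)\in\gra\partial g$ and $x=b+b^*$, then $Tx=P_Vb+P_{V^\perp}b^*$ and $x-Tx=P_{V^\perp}b+P_Vb^*$. Thus $m(\iota_V,g)\ge\mu$ says that, for $(b_i,b_i^*)\in\gra\partial g$,
$$\scal{b_1-b_0}{b_1^*-b_0^*}\ge\mu\|P_{V^\perp}(b_1-b_0)\|^2+\mu\|P_V(b_1^*-b_0^*)\|^2.$$
Hence $\partial g-\mu P_{V^\perp}$ and $\partial g^*-\mu P_V$ are monotone. By Fact~\ref{f:CJT}, \ref{i:s2} holds and $g^*-\frac\mu2\|P_V\cdot\|^2$ is convex. For $y\in X$ and $h\in V$, the latter gives
\begin{align*}
g(y+h)+g(y-h)&=\sup_{u,u'}\big\{2\scal yu+2\scal h{u'}-g^*(u+u')-g^*(u-u')\big\}\\
&\le\sup_{u,u'}\big\{2\scal yu-2g^*(u)+2\scal h{u'}-\mu\|P_Vu'\|^2\big\}\\
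&=2g(y)+\mu^{-1}\|h\|^2,
\end{align*}
which is \ref{i:s1}.
\end{proof}

\begin{remark}
The proof shows that $m(\iota_V,g)$ is the best strong monotonicity constant of a partial inverse of $\partial g$ in the sense of Spingarn \cite{Sp}. The implication ``$\Leftarrow$'' is therefore close to Rockafellar's theory of the monotone operators of saddle functions \cite{R2}. Strong monotonicity of the partial inverse was proved in \cite{CA} for operators that are strongly monotone and Lipschitz in all directions.
\end{remark}

\section{Song \& Wang's theorem on two subspaces generalized}\label{s:sets}

For nonempty closed convex sets $C,D\subseteq X$, write $T_{C,D}:=T_{\iota_C,\iota_D}$. By \cite[Theorem 4.7]{SW}, $k(T_{C,D})=1/2$ for distinct closed subspaces. We determine the modulus for all $C$ and $D$ by a direct argument. Let $K_D(b):=\overline{\operatorname{cone}}\,(D-b)$ be the tangent cone to $D$ at $b\in D$, and let $K^\ominus$ denote the polar of a cone $K$.

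\begin{fact}\label{f:sets}
Let $D\subseteq X$ be nonempty, closed and convex. Then the following hold:
\begin{enumerate}
\item\label{i:Z} \emph{\cite{Z}} For $b\in D$ and $d\in X$, $P_D(b+td)=b+tP_{K_D(b)}d+o(t)$ as $t\downarrow0$.
\item\label{i:BL} \emph{\cite{BL}} If $X$ is separable, then $\qri D:=\{b\in D\mid K_D(b)\text{ is a subspace}\}$ is dense in $D$.
\end{enumerate}
\end{fact}

\begin{theorem}[dichotomy for convex sets]
Let $C,D$ be nonempty closed convex subsets of $X$. If $C$ and $D$ are translates of the same closed subspace, then $k(T_{C,D})=0$. In every other case $k(T_{C,D})=1/2$.
\end{theorem}
\begin{proof}
Let $N=R_CR_D$. If $C$ and $D$ are translates of one subspace, then $N$ is a translation and $k(T_{C,D})=0$.

Conversely, suppose $k(T_{C,D})<1/2$. Then $N$ is $\alpha$-averaged for some $\alpha\in(0,1)$, that is,
$$\|Nx-Ny\|^2+\frac{1-\alpha}\alpha\|(x-y)-(Nx-Ny)\|^2\le\|x-y\|^2$$
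for all $x,y$. So whenever the one-sided directional derivative $N'(x;d)$ exists,
\begin{equation}\label{e:rigid}
\|N'(x;d)\|=\|d\|\quad\Rightarrow\quad N'(x;d)=d.
\end{equation}
Let $V=\overline{\operatorname{span}}\,(D-D)$. If $K_D(b)$ is a subspace, then it equals $V$. For $n\in V^\perp$ we have $P_D(\cdot+n)=P_D$. By Fact~\ref{f:sets}\ref{i:Z}, for $b\in D$ and $n\in V^\perp$,
\begin{equation}\label{e:RD}
R_D(b+n+td)=b-n+tR_{K_D(b)}d+o(t).
\end{equation}

Step 1: if $b\in\qri D$, then $b-P_Cb\in V^\perp$. Put $y=b-P_Cb$, so that $R_C(b+ty)=R_Cb-ty$ for $t\ge0$. By \eqref{e:RD} with $n=0$, we get $N'(b;R_Vy)=-y$. Then \eqref{e:rigid} gives $R_Vy=-y$, that is, $y\in V^\perp$.

Step 2: if $b\in D$, $n\in V^\perp$ and $b-n\in C$, then $K_D(b)=K_C(b-n)=V$. Call these cones $K$ and $M$. By \eqref{e:RD} and Fact~\ref{f:sets}\ref{i:Z}, $N'(b+n;\cdot)=R_MR_K$. Reflectors of closed convex cones preserve norms, by Moreau's decomposition, so \eqref{e:rigid} gives $R_MR_K=\Id$. Evaluating on $K$ gives $K\subseteq M$. Evaluating on $K^\ominus$ gives $-K^\ominus\subseteq M^\ominus\subseteq K^\ominus$. Hence $K^\ominus=M^\ominus$ is a subspace, and $K=M=V$.

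Step 3: the separable case. By Fact~\ref{f:sets}\ref{i:BL} and Steps 1 and 2, there is $a\in C$ with $K_C(a)=V$, so $C\subseteq a+V$. Hence $P_{V^\perp}(D-C)$ is a single vector $n$. By Step 1, $b-n\in C$ for every $b\in\qri D$, and by density for every $b\in D$. Step 2 now gives $K_D(b)=V$ for every $b\in D$. If $x\in D+V$, then
$$x-P_Dx\in V\cap K_D(P_Dx)^\ominus=\{0\}.$$
So $D$ is a translate of $V$. Since $D-n\subseteq C\subseteq a+V$, so is $C$.

Step 4: the general case. Let $a,a'\in C$ and $b,b'\in D$. These four points lie in a separable closed subspace $Y$ that is invariant under $P_C$ and $P_D$. To obtain $Y$, start from their span, repeatedly adjoin the images under both projections and take closed spans, and close the union. On $Y$ we have $P_C=P_{C\cap Y}$ and $P_D=P_{D\cap Y}$. By Step 3, $C\cap Y$ and $D\cap Y$ are translates of one subspace. Thus $b+t(a-a')\in D$ and $a+t(b-b')\in C$ for all $t\in\RR$. As the four points were arbitrary, $C-C=D-D$ and both sets are affine.
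\end{proof}

\end{document}
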